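# Speed limits for Riemannian line search methods with a Zhang–Hager-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how fast a line-search method can be when its steps must satisfy Oviedo's version of the Zhang–Hager condition, which has an Armijo term with coefficient $\rho_1$ and a squared step-length term. The steps may be computed in any way. On every Hadamard manifold with the exponential retraction, and for arbitrary averaging weights, we construct a convex function on which the error after $N$ steps is at least $D^2/(4t_N+2/L)$. Here $D$ is the initial distance to the minimizer, $L$ is a Lipschitz constant of the gradient norm, and $t_N$ comes from a damped form of Nesterov's recurrence. Proximal steps attain this bound exactly if $\rho_1=0$, and asymptotically for a constant weight $\eta\in(\rho_1/2,1)$. In Euclidean space and with nondecreasing memory, the condition permits the worst-case convex rate $O(1/N^2)$ if and only if the memory grows linearly. Finally, for a constant weight in $(0,1)$ and a retraction that does not lengthen steps, we give an explicit threshold for $L$ below which superlinear convergence to the infimum is impossible, for every function on a complete manifold. The threshold is sharp if $\rho_1=0$.

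**Keywords** Non-monotone line search · lower complexity bounds · proximal point method · acceleration · Riemannian manifolds.

**Mathematics Subject Classification** 65K05 · 90C25 · 90C30 · 90C60.

## 1 Introduction

This paper concerns the best speed that a line-search method can reach on the problem

$$\min_{x\in\mathcal M}F(x),\tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $F$ is continuously differentiable. Such a method sets $x_{k+1}=R_{x_k}(v_k)$, where $R$ is a retraction [1] and the step $v_k=\alpha_kz_k$ is the product of a step-size and a tangent direction. We write $F_k=F(x_k)$ and $g_k=\nabla_{\mathcal M}F(x_k)$.

Zhang and Hager [17] proposed to compare each new objective value with a weighted mean $C_k$ of the previous ones. Given weights $\eta_k\in[0,1]$, they put $Q_0=1$, $C_0=F_0$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+F_{k+1}}{Q_{k+1}}.\tag{2}$$

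We call $Q_k$ the *memory*. Oviedo [14] analyzed this technique on manifolds, adding a squared step-length term of the kind used in [6,18]. His acceptance condition is

$$F_{k+1}\le C_k+\rho_1\langle g_k,v_k\rangle-\rho_2\|v_k\|^2.\tag{3}$$

Under boundedness and Lipschitz hypotheses on $F$, he proved that $\|g_k\|\to0$. His algorithm uses a constant weight $\eta<1$, backtracking from trial step-sizes in a fixed interval $[\alpha_m,\alpha_M]$, and directions such that

$$\langle g_k,z_k\rangle\le-c_1\|g_k\|^2,\qquad \|z_k\|\le c_2\|g_k\|.\tag{4}$$

Upper bounds for methods of this type are well developed. Complexity estimates were given in [9] for non-monotone line searches and in [4] for Riemannian descent methods. With $\rho_1=0$, inequality (3) is a non-monotone version of the sufficient decrease condition of [2], and rates under the Kurdyka–Łojasiewicz property were obtained for such conditions in [15].

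The lower bounds known to us restrict either the information available to the method [12] or its update rule [5,10,11]. The closest works are those of Drori and Teboulle [7] and of Taylor, Hendrickx and Glineur [16]. They found exact worst cases for the gradient method and the proximal point method, using a Huber function and a multiple of the absolute value, respectively. The Huber example readily gives a bound of order $1/N$ for Oviedo's algorithm, but its constant vanishes as $\alpha_Mc_2\to\infty$. It therefore leaves open how much can be gained from better directions and longer trial steps.

In this work, we show that condition (3) by itself limits the speed, and we compute the limit. On Hadamard manifolds, Theorem 1 gives lower bounds for the objective error and the gradient norm that hold even if the method knows the minimizer. Both are exact when $\rho_1=0$. For a constant weight $\eta\in(\rho_1/2,1)$, the best worst-case error on smooth convex functions is

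$$(1+o(1))\,\frac{\rho_2D^2}{4\big((1-\eta)^{-1}-\rho_1\big)N},\tag{5}$$

and it is attained by a run of Oviedo's algorithm (Theorem 2). In Euclidean space and for nondecreasing memory, we also identify the memory needed for acceleration (Theorem 3). For a constant weight, Theorems 4 and 5 give lower bounds on the rate for every sufficiently flat function, and not only for a worst one.

The paper is organized in the following way. Section 2 collects the geometric tools, and Section 3 introduces the sequences under study. Section 4 proves the worst-case lower bounds, and Section 5 presents methods that match them. Section 6 treats rates on a fixed function, and Section 7 concludes.

## 2 Elements of Riemannian geometry

In this section, we fix the notation and recall some standard facts. Throughout, $\mathcal M$ is connected, complete and of finite positive dimension, $F$ is of class $C^1$, and $F_*=\inf F$.

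**Definition 1** A retraction $R$ is *short* if $\operatorname{dist}(x,R_x(v))\le\|v\|$ for all $x\in\mathcal M$ and $v\in T_x\mathcal M$.

The exponential map is short. So is the retraction $(x+v)/\|x+v\|$ on the unit sphere, to which the QR and polar retractions reduce.

A *Hadamard manifold* is a complete, simply connected manifold of nonpositive sectional curvature; $\mathbb R^n$ is an example. On such a manifold, $\exp_x$ has an inverse $\log_x$, the function $\operatorname{dist}(\cdot,y)$ is convex, and $\frac12\operatorname{dist}(\cdot,y)^2$ is smooth with gradient $-\log_xy$ at $x$. Moreover (see [8]),

$$\operatorname{dist}(y,z)\ge\|\log_xy-\log_xz\|,\tag{6}$$

and every convex $F$ satisfies

$$F(y)\ge F(x)+\langle\nabla_{\mathcal M}F(x),\log_xy\rangle.\tag{7}$$

**Definition 2** For $L>0$, the class $\mathcal F_L$ consists of the $C^1$ functions that are bounded below and for which $x\mapsto\|\nabla_{\mathcal M}F(x)\|$ is $L$-Lipschitz.

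This class contains every function that is bounded below and has an $L$-Lipschitz gradient.

A *descent curve* is a solution of $\zeta'=-\nabla_{\mathcal M}F(\zeta)/\|\nabla_{\mathcal M}F(\zeta)\|$. It has unit speed, and $F$ decreases along it at the rate $\|\nabla_{\mathcal M}F\|$. By Peano's theorem and completeness, every noncritical point is the start of a descent curve that either has infinite length or ends at a critical point.

**Lemma 1** *If $F\in\mathcal F_L$, then $\|\nabla_{\mathcal M}F\|^2\le2L(F-F_*)$, and $\sqrt{F-F_*}$ is $\sqrt{L/2}$-Lipschitz.*

*Proof* Let $\gamma=\|\nabla_{\mathcal M}F(x)\|>0$. Along a descent curve from $x$, the gradient norm at time $s$ is at least $\gamma-Ls$. Hence the curve exists on $[0,\gamma/L)$, and

$$F(x)-F_*\ge\int_0^{\gamma/L}(\gamma-Ls)\,ds=\frac{\gamma^2}{2L}.$$

It follows that the gradient of $\sqrt{F-F_*+\varepsilon}$ has norm at most $\sqrt{L/2}$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ completes the proof. ∎

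## 3 Admissible line-search sequences

In this section, we describe the sequences covered by our bounds. We fix $\rho_1\in[0,1)$, $\rho_2>0$, weights $\eta_k\in[0,1]$ and a short retraction $R$.

**Definition 3** A sequence $x_{k+1}=R_{x_k}(v_k)$ is *admissible* if (3) holds and $\rho_1\langle g_k,v_k\rangle\le0$ for every $k$.

Every run of [14, Algorithms 1 and 2] is admissible, whatever the constants $c_1,c_2,\alpha_m,\alpha_M$ are. A run that stops is continued with $v_k=0$.

Put

$$\omega_k=1-\frac1{Q_k},\qquad W_N=\sum_{k<N}Q_k,\qquad S_k=C_k-F_k,\qquad E_k=C_k-F_{k+1}.$$

Then $S_0=0$, and (2) gives

$$E_k=S_k+F_k-F_{k+1},\qquad S_{k+1}=\omega_{k+1}E_k,\qquad C_{k+1}=C_k-\frac{E_k}{Q_{k+1}}.\tag{8}$$

An admissible sequence satisfies

$$E_k\ge\rho_2\|v_k\|^2\ge\rho_2\operatorname{dist}(x_k,x_{k+1})^2.\tag{9}$$

In particular, $S_k\ge0$, the sequence $\{C_k\}$ is nonincreasing, and the step $v_k=0$ is always acceptable. When $\eta_k\equiv\eta<1$, we write $Q=1/(1-\eta)$; in this case $Q_k\uparrow Q$ and $\omega_k\uparrow\eta$.

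**Lemma 2** *Every admissible sequence satisfies $\rho_2\operatorname{dist}(x_0,x_N)^2\le W_N(F_0-F_N)$ for $N\ge1$.*

*Proof* By (8),

$$F_0-F_N=\frac{E_{N-1}}{Q_0}+\sum_{k=0}^{N-2}\frac{E_k}{Q_{k+1}}.$$

Now apply (9), the Cauchy–Schwarz inequality and the triangle inequality. ∎

**Remark 1** Consider the eigenvalue problem tested in [14] with one column, that is, $F(x)=-x^\top Ax$ on the unit sphere. Let $u_1,u_2$ be orthonormal eigenvectors for the two largest eigenvalues, which differ by $\mathrm{gap}>0$, and let $x_0=(u_1+u_2)/\sqrt2$. For a constant weight, Lemma 2 shows that halving the angle to $\pm u_1$ takes at least $\pi^2\rho_2(1-\eta)/(32\,\mathrm{gap})$ iterations. An exact line search along the gradient would need only one.

To obtain exact bounds, we use the longest acceptable steps on a line of unit slope. For $\sigma\ge0$, let $H(\sigma)$ be the positive root $h$ of

$$\rho_2h^2=\sigma+(1-\rho_1)h.$$

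The function $H$ is increasing and concave. Define

$$\sigma_0=0,\qquad h_k=H(\sigma_k),\qquad\sigma_{k+1}=\omega_{k+1}(\sigma_k+h_k),\qquad t_N=\sum_{k<N}h_k.\tag{10}$$

If $\rho_1=0$, the numbers $\tau_k=\rho_2h_k$ satisfy $\tau_0=1$ and $\tau_k^2-\tau_k=\omega_k\tau_{k-1}^2$. This is Nesterov's recurrence [13], damped by the factor $\omega_k$.

**Lemma 3** *Let $q_0=1$ and $1\le q_k\le q_{k-1}+1$. If $\tau_k\ge1$ for $k\ge0$ and $\tau_k^2-\tau_k\ge(1-1/q_k)\tau_{k-1}^2$ for $k\ge1$, then $\tau_k\ge(q_k+2)/3$.*

*Proof* The claim holds for $k=0$. If it holds for $k-1$, then $\tau_{k-1}\ge(q_k+1)/3$, so

$$\tau_k^2-\tau_k\ge\frac{(q_k-1)(q_k+1)^2}{9q_k}\ge\frac{(q_k-1)(q_k+2)}9.$$

The right-hand side is the value of $\tau^2-\tau$ at $\tau=(q_k+2)/3$, and this function increases on $[1,\infty)$. ∎

**Lemma 4** *For all weights and all $N\ge1$,*

$$\frac{1-\rho_1}{3\rho_2}\,W_N\le t_N\le\frac{W_N}{\rho_2}.$$

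*If $\eta_k\equiv\eta<1$, then $h_k\le h_\infty:=(Q-\rho_1)/\rho_2$ for every $k$.*

*Proof* For $F(x)=-x$ on $\mathbb R$, the sequence $x_k=t_k$ has $S_k=\sigma_k$ and satisfies (3) with equality. Lemma 2 gives $\rho_2t_N^2\le W_Nt_N$.

Next, $\sigma_k\ge\omega_k\rho_2h_{k-1}^2$ by (10). Hence Lemma 3 applies to $\tau_k=\rho_2h_k/(1-\rho_1)$ and $q_k=Q_k$, which gives the lower bound.

For a constant weight, put $\sigma_\infty=(Q-1)h_\infty$. Then $H(\sigma_\infty)=h_\infty$ and $\eta(\sigma_\infty+h_\infty)=\sigma_\infty$. Since $\omega_k\le\eta$, induction yields $\sigma_k\le\sigma_\infty$. ∎

## 4 Worst-case lower bounds

In this section, $\mathcal M$ is a Hadamard manifold and $R=\exp$. We first show that a bound on the slope of $F$ limits every step.

**Lemma 5** *If $F$ is convex and $\lambda$-Lipschitz, then every admissible sequence satisfies $S_k\le\lambda^2\sigma_k$ and $\|v_k\|\le\lambda h_k$.*

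*Proof* Suppose that $S_k\le\lambda^2\sigma_k$, which holds for $k=0$. By (7), $\langle g_k,v_k\rangle\le F_{k+1}-F_k$. Hence (3) implies

$$\rho_2\|v_k\|^2\le S_k+(1-\rho_1)(F_k-F_{k+1})\le\lambda^2\sigma_k+(1-\rho_1)\lambda\|v_k\|.$$

This means that $\|v_k\|\le\lambda H(\sigma_k)=\lambda h_k$. By (8),

$$S_{k+1}\le\omega_{k+1}(\lambda^2\sigma_k+\lambda^2h_k)=\lambda^2\sigma_{k+1},$$

which closes the induction. ∎

We now apply this lemma to a radial version of the Huber function used in [7].

**Theorem 1** *Let $\mathcal M$ be a Hadamard manifold and $R=\exp$. Fix $x_0\in\mathcal M$, $N\ge1$ and $L,D,\Delta>0$.*

*(a) There is a convex $F\in\mathcal F_L$, with minimizer at distance $D$ from $x_0$, such that every admissible sequence from $x_0$ satisfies*

$$F_k-F_*\ge\frac{D^2}{4t_N+2/L},\qquad 0\le k\le N.$$

*(b) There is a convex $F\in\mathcal F_L$, with $F_0-F_*=\Delta$, such that every admissible sequence from $x_0$ satisfies*

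$$\|g_k\|^2=\frac{\Delta}{t_N+1/(2L)},\qquad 0\le k\le N.$$

*Both functions have compact level sets and locally Lipschitz gradients. In $\mathbb R^n$ their gradients are $L$-Lipschitz.*

*Proof* For $\lambda>0$ and $x_*\in\mathcal M$, let $F(x)=\varphi(\operatorname{dist}(x,x_*))$, where

$$\varphi(r)=\begin{cases}Lr^2/2,&r\le\lambda/L,\\ \lambda r-\lambda^2/(2L),&r\ge\lambda/L.\end{cases}$$

Since $\varphi$ is convex and increasing, $F$ is convex. Its gradient norm is $\min\{L\operatorname{dist}(x,x_*),\lambda\}$, so $F$ is $\lambda$-Lipschitz and belongs to $\mathcal F_L$. The remaining regularity statements follow from the formula for $\varphi$. By Lemma 5,

$$\operatorname{dist}(x_k,x_*)\ge\operatorname{dist}(x_0,x_*)-\lambda t_N,\qquad k\le N.$$

For (a), take $\operatorname{dist}(x_0,x_*)=D$ and $\lambda=D/(2t_N+1/L)$. Then $\operatorname{dist}(x_k,x_*)\ge\lambda(t_N+1/L)$, and therefore

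$$F_k\ge\lambda^2\Big(t_N+\frac1{2L}\Big)=\frac{D^2}{4t_N+2/L}.$$

For (b), take $\lambda^2=\Delta/(t_N+1/(2L))$ and $\operatorname{dist}(x_0,x_*)=\lambda(t_N+1/L)$. Then $F_0=\Delta$ and $\operatorname{dist}(x_k,x_*)\ge\lambda/L$, so $\|g_k\|=\lambda$. ∎

**Remark 2** These functions satisfy Assumption 1 of [14]. Theorem 1 also holds for any other short retraction if $t_N$ is computed with $\rho_1=0$. Indeed, an admissible sequence remains admissible when $\rho_1$ is replaced by zero, and then Lemma 5 uses only $F_k-F_{k+1}\le\lambda\|v_k\|$.

## 5 Methods that match the lower bounds

In this section, we examine the sharpness of Theorem 1. We keep $R=\exp$.

### 5.1 Proximal directions

Let $\tilde\sigma_0=0$ and $\alpha_0=(1-\rho_1)/(\rho_2+\rho_1L)$. For $k\ge1$, put

$$\tilde\sigma_k=\omega_k(\tilde\sigma_{k-1}+\alpha_{k-1}),\qquad\alpha_k=\max\{\alpha\le H(\tilde\sigma_k):\rho_1\alpha\le2\tilde\sigma_k\}.\tag{11}$$

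These step-sizes are positive if $\rho_1=0$ or if all weights are positive, and we assume one of these alternatives. Induction gives $\tilde\sigma_k\le\sigma_k$ and $\alpha_k\le h_k$, with equality if $\rho_1=0$. We use them in the proximal point method [8],

$$x_{k+1}=\operatorname*{argmin}_{x}\Big\{F(x)+\frac{\operatorname{dist}(x,x_k)^2}{2\alpha_k}\Big\},\qquad v_k=\log_{x_k}x_{k+1}.\tag{12}$$

Write $a_N=\sum_{k<N}\alpha_k$ and $\gamma_k=\|g_k\|$. In Euclidean space, the sharp constant in (14) below is due to [16].

**Lemma 6** *Let $\mathcal M$ be a Hadamard manifold and let $F\in\mathcal F_L$ be convex. The iterates (12) satisfy $\|v_k\|=\alpha_k\gamma_{k+1}$,*

$$\alpha_k\gamma_{k+1}^2\le F_k-F_{k+1}\le-\langle g_k,v_k\rangle\le\alpha_k\gamma_k\gamma_{k+1},\tag{13}$$

*and $\gamma_{k+1}\le\gamma_k\le(1+L\alpha_k)\gamma_{k+1}$. Moreover, for all $y\in\mathcal M$ and $N\ge1$,*

$$F_N-F(y)\le\frac{\operatorname{dist}(x_0,y)^2}{4a_N}.\tag{14}$$

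*Proof* The optimality condition in (12) is $\log_{x_{k+1}}x_k=\alpha_kg_{k+1}$, so $\|v_k\|=\alpha_k\gamma_{k+1}$. Applying (7) at $x_{k+1}$ and at $x_k$ gives (13), and hence $\gamma_{k+1}\le\gamma_k$. Definition 2 gives $\gamma_k\le\gamma_{k+1}+L\|v_k\|$.

By (6) and (7), both used at $x_{k+1}$,

$$\operatorname{dist}(x_k,y)^2\ge\alpha_k^2\gamma_{k+1}^2+2\alpha_k(F_{k+1}-F(y))+\operatorname{dist}(x_{k+1},y)^2.$$

Add to this the inequalities $2a_k(F_k-F_{k+1})\ge2a_k\alpha_k\gamma_{k+1}^2$ and $a_k^2\gamma_k^2\ge a_k^2\gamma_{k+1}^2$. It follows that

$$V_k=2a_k(F_k-F(y))+a_k^2\gamma_k^2+\operatorname{dist}(x_k,y)^2$$

is nonincreasing. Finally,

$$a_N^2\gamma_N^2+\operatorname{dist}(x_N,y)^2\ge2a_N\gamma_N\operatorname{dist}(x_N,y)\ge2a_N(F_N-F(y)).$$

Thus $4a_N(F_N-F(y))\le V_N\le V_0$, which is (14). ∎

**Theorem 2** *Let $\mathcal M$ be a Hadamard manifold, and let $F\in\mathcal F_L$ be convex with a minimizer $x_*$ at distance at most $D$ from $x_0$. Suppose that (i) $\rho_1=0$, or (ii) $\eta_k\equiv\eta\in(\rho_1/2,1)$. Then the sequence (11)–(12) is admissible, and*

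$$F_N-F_*\le\frac{D^2}{4a_N+2/L},\qquad N\ge1.\tag{15}$$

*In case (i), $a_N=t_N$. In case (ii), $\alpha_k\to h_\infty$, and the directions $z_k=v_k/\alpha_k$ satisfy (4) with $c_1=(1+Lh_\infty)^{-2}$ and $c_2=1$.*

*Proof* From (8), (13) and $\gamma_{k+1}\le\gamma_k$, induction gives $S_k\ge\tilde\sigma_k\gamma_k^2$. By (13), condition (3) therefore holds whenever

$$M_k:=\tilde\sigma_k\gamma_k^2+\alpha_k\gamma_{k+1}^2-\rho_1\alpha_k\gamma_k\gamma_{k+1}-\rho_2\alpha_k^2\gamma_{k+1}^2\ge0.$$

For $k=0$, the bound $\gamma_0\le(1+L\alpha_0)\gamma_1$ yields

$$M_0\ge\alpha_0\gamma_1^2\big(1-\rho_1-(\rho_1L+\rho_2)\alpha_0\big)=0.$$

For $k\ge1$, we have $\rho_2\alpha_k^2\le\tilde\sigma_k+(1-\rho_1)\alpha_k$ and $\rho_1\alpha_k\le2\tilde\sigma_k$. Hence

$$M_k\ge(\gamma_k-\gamma_{k+1})\big(\tilde\sigma_k(\gamma_k+\gamma_{k+1})-\rho_1\alpha_k\gamma_{k+1}\big)\ge0.$$

Since also $\langle g_k,v_k\rangle\le0$, the sequence is admissible.

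To prove (15), we may assume that $\operatorname{dist}(x_0,x_*)=D$. Let $y$ lie on the geodesic from $x_*$ to $x_0$, at distance $r$ from $x_*$. Since $\|\nabla_{\mathcal M}F\|\le L\operatorname{dist}(\cdot,x_*)$, we have $F(y)-F_*\le Lr^2/2$. By (14),

$$F_N-F_*\le\min_{0\le r\le D}\Big\{\frac{Lr^2}2+\frac{(D-r)^2}{4a_N}\Big\}=\frac{D^2}{4a_N+2/L}.$$

The equality $a_N=t_N$ in case (i) was noted after (11).

In case (ii), the properties (4) follow from Lemma 6 and $\alpha_k\le h_\infty$. Fix $\eta'\in(\rho_1/2,\eta)$, and put

$$Q'=\frac1{1-\eta'},\qquad h'=\frac{Q'-\rho_1}{\rho_2},\qquad\sigma'=(Q'-1)h'.$$

Since $H(\sigma')=h'$ and $H$ is positive, increasing and concave, $H(\sigma)\ge\min\{\sigma,\sigma'\}/(Q'-1)$. Also, $\rho_1<2\eta'\le2(Q'-1)$. Therefore, for $k\ge1$,

$$\alpha_k\ge\frac{\min\{\tilde\sigma_k,\sigma'\}}{Q'-1},\qquad\tilde\sigma_{k+1}\ge\frac{\omega_{k+1}}{\eta'}\min\{\tilde\sigma_k,\sigma'\}.$$

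As $\tilde\sigma_k>0$ and $\omega_k\to\eta>\eta'$, we get $\tilde\sigma_k\ge\sigma'$, and hence $\alpha_k\ge h'$, for all large $k$. Letting $\eta'\uparrow\eta$ completes the proof. ∎

Thus Theorem 1(a) is exact for every $N$ and all weights when $\rho_1=0$. In case (ii), both $a_N/N$ and $t_N/N$ tend to $h_\infty$, which proves (5). The $\alpha_k$ then lie in a compact subinterval of $(0,\infty)$, so the sequence is a run of [14, Algorithm 1] in which every trial step is accepted.

Note that this optimal sequence decreases $F$ monotonically. The memory helps because it permits longer steps.

The gradient bound is also exact when $\rho_1=0$, even without convexity.

**Proposition 1** *Let $\rho_1=0$, and let $F\in\mathcal F_L$ on a complete manifold, with $F_0-F_*\le\Delta$ and $\Delta>0$. For every $N\ge1$ there is an admissible sequence with $\|g_N\|^2\le\Delta/(t_N+1/(2L))$.*

*Proof* Let $\lambda^2=\Delta/(t_N+1/(2L))$. If $\|g_0\|\le\lambda$, take a constant sequence. Otherwise, follow a descent curve $\zeta$ from $x_0$ up to the first time $s_*$ at which the gradient norm equals $\lambda$. This time is finite because $F$ is bounded below. Lemma 1 gives $\Delta\ge\lambda s_*+\lambda^2/(2L)$, so $s_*\le\lambda t_N$.

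Put $x_k=\zeta(\min\{\lambda t_k,s_*\})$, and join consecutive points by minimizing geodesics. While $\lambda t_k<s_*$, induction using (8) gives $S_k\ge\lambda^2\sigma_k$. The next arc has length $\ell\le\lambda h_k$, so

$$\rho_2\|v_k\|^2\le\rho_2\ell^2\le\lambda^2\sigma_k+\lambda\ell\le E_k.$$

All later steps are zero, and $x_N=\zeta(s_*)$. ∎

### 5.2 A first-order method

The steps above can be expensive. We now give a method on $\mathbb R^n$ that uses one gradient and two function values per iteration.

Let $F$ be convex with an $L$-Lipschitz gradient and a minimizer $x_*$, where $\|x_0-x_*\|\le D$. Let $\{y_k\}$ be the iterates of the accelerated gradient method [3,13] started at $x_0$. By [3, Theorem 4.4],

$$F(y_k)-F_*\le\frac{2LD^2}{(k+1)^2},\qquad k\ge1.\tag{16}$$

The proof of that theorem also gives $\|\vartheta_ky_k-(\vartheta_k-1)y_{k-1}-x_*\|\le D$ for certain $\vartheta_k\ge1$. By induction, $\|y_k-x_*\|\le D$.

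Our iterates follow $\{y_k\}$ with steps short enough to pass (3). Put

$$\bar\rho=\frac{\rho_2+\rho_1L/2}{1-\rho_1}.$$

If $F(y_{k+1})\ge F_k$, set $x_{k+1}=x_k$ and $s_k=0$. Otherwise, set

$$\begin{gathered}\ell_k=\|y_{k+1}-x_k\|,\qquad m_k=\frac{F_k-F(y_{k+1})}{\ell_k},\\ s_k=\max\{s\le\ell_k:\bar\rho s^2\le S_k+m_ks\},\qquad x_{k+1}=x_k+\frac{s_k}{\ell_k}(y_{k+1}-x_k).\end{gathered}\tag{17}$$

**Theorem 3** *Let $F$ be convex on $\mathbb R^n$, with an $L$-Lipschitz gradient and a minimizer at distance at most $D$ from $x_0$. If $\{Q_k\}$ is nondecreasing, then the sequence (17) is admissible and*

$$F_N-F_*\le\frac{8LD^2}{N^2}+\frac{96\bar\rho D^2}{W_N},\qquad N\ge1.$$

*Proof* At a nonzero step, convexity gives $F_k-F_{k+1}\ge m_ks_k$ and $\langle g_k,v_k\rangle\le0$. By induction, $S_k\ge0$ and $E_k\ge\bar\rho s_k^2$ for all $k$. The descent lemma now yields

$$-\rho_1\langle g_k,v_k\rangle+\rho_2s_k^2\le\rho_1(F_k-F_{k+1})+(1-\rho_1)\bar\rho s_k^2\le E_k,$$

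which is (3). Also, $\|x_k-x_*\|\le D$ for every $k$, by convexity of the ball.

Let $K=\lfloor N/2\rfloor$ and $e_k=F_k-F_*-8LD^2/N^2$. The sequence $\{e_k\}$ is nonincreasing, and we may assume that $e_N>0$. For $K\le k<N$, inequality (16) gives $F(y_{k+1})-F_*\le8LD^2/N^2$. Hence $0<s_k<\ell_k$, and

$$m_k\ge\lambda_k:=\frac{e_k}{2D},\qquad\bar\rho s_k^2=S_k+m_ks_k.$$

Put $\tau_k=\bar\rho s_k/\lambda_k\ge1$. Since $S_k\ge\omega_k\bar\rho s_{k-1}^2$ and $\lambda_k\le\lambda_{k-1}$,

$$\tau_k^2-\tau_k\ge\omega_k\tau_{k-1}^2,\qquad K<k<N.$$

Lemma 3, started at the index $K$ with $q_k=\min\{Q_k,k-K+1\}$, gives $\tau_k\ge q_k/3$. Therefore

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{\lambda_ks_k}{e_k^2}\ge\frac{q_k}{12\bar\rho D^2},\qquad K\le k<N.\tag{18}$$

Let $w_k=\max\{k-K+1,0\}$. For $k<N$ we have $Q_k\le N$ and $w_k\le N$, so $q_k\ge Q_kw_k/N$ when $K\le k<N$. Both $\{Q_k\}$ and $\{w_k\}$ are nondecreasing, and Chebyshev's sum inequality gives

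$$\sum_{k=K}^{N-1}q_k\ge\frac{W_N}{N^2}\sum_{k<N}w_k\ge\frac{W_N}8.$$

Summing (18), we obtain $e_N\le96\bar\rho D^2/W_N$. ∎

**Corollary 1** *Fix $L,D,\rho_1,\rho_2$ and a nondecreasing memory. On the class of Theorem 3, a method with admissible iterates and worst-case error $O(1/N^2)$ exists if and only if $\liminf Q_k/k>0$.*

*Proof* Sufficiency follows from Theorem 3. Conversely, by Theorem 1(a) and Lemma 4, such a rate forces $\liminf W_N/N^2>0$. Since $W_N\le NQ_N$, the claim follows. ∎

**Remark 3** Suppose that $\rho_1\le1/2$ and $\rho_1L\le\rho_2\le L$. Then $\bar\rho\le3\rho_2$, and the bound in Theorem 1(a) is at least $\rho_2D^2/(6W_N)$. In sufficiently high dimension, deterministic methods with $O(N)$ first-order oracle calls also have worst-case error $\Omega(LD^2/N^2)$ [12]. In this range, Theorem 3 is therefore optimal among such methods up to a constant factor.

## 6 Convergence rates on a fixed function

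The functions in Theorem 1 depend on $N$. In this section, the function is fixed, the weight is a constant $\eta<1$, and $\mathcal M$ may be any complete manifold, including a compact one. We write $\delta_k=F_k-F_*$.

For $\eta\in(0,1)$, define

$$G(r)=\frac{(1-r)(r^2-\eta)}{r^2(1+r)},\qquad L_c=2\rho_2\max_{0<r<1}G(r).$$

For $0<L\le L_c$, let $r_*(L)$ be the largest root of $2\rho_2G(r)=L$ in $(0,1)$. Note that $r_*(L)\ge r_*(L_c)>\sqrt\eta$. The next proof uses $\sqrt{F-F_*}$ to measure length, as is customary in arguments of Łojasiewicz type [2].

**Theorem 4** *Let $\eta_k\equiv\eta\in(0,1)$.*

*(a) If $R$ is short and $F\in\mathcal F_L$ with $L\le L_c$, then every admissible sequence satisfies*

$$\delta_{k+1}\ge r_*(L)^2\,\delta_k,\qquad k\ge0.$$

*(b) Let $\rho_1=0$ and $R=\exp$. Suppose that $F$ is bounded below and $\|\nabla_{\mathcal M}F\|^2\ge2\mu(F-F_*)$ on $\mathcal M$, with $\mu>0$. From every $x_0$ with $\delta_0>0$, there is an admissible sequence that reaches a minimizer in finitely many steps if $\mu>L_c$, and that satisfies $\delta_{k+1}/\delta_k\to r_*(\mu)^2$ if $\mu\le L_c$.*

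*Proof* Let $b=2\rho_2/L$ in (a) and $b=2\rho_2/\mu$ in (b). Put $P(r)=r^2+b(1-r)^2$. For $0<r<1$, direct calculation shows that

$$P(r)=1+\eta b\,\frac{(1-r)^2}{r^2}\quad\Longleftrightarrow\quad bG(r)=1.\tag{19}$$

While $\delta_k>0$, let $r_k=\sqrt{\delta_{k+1}/\delta_k}$ and $p_k=(C_k-F_*)/\delta_k$. Then $p_0=1$, and if $r_k>0$, (8) gives

$$p_{k+1}=1+\omega_{k+1}\Big(\frac{p_k}{r_k^2}-1\Big).\tag{20}$$

(a) If $\delta_0=0$, then all $\delta_k$ vanish, so assume that $\delta_0>0$. By Lemma 1 and (9),

$$E_k\ge b\big(\sqrt{\delta_k}-\sqrt{\delta_{k+1}}\big)^2,\qquad\text{that is,}\qquad P(r_k)\le p_k.$$

Write $r_*=r_*(L)$. By (19), $P(r_*)>1=P(1)$. Since $P$ is convex, $P(r)>P(r_*)$ for every $r<r_*$.

Suppose that $p_k\le P(r_*)$, which holds for $k=0$. Then $P(r_k)\le P(r_*)$, so $r_k\ge r_*$. By (20) and (19),

$$p_{k+1}\le1+\eta\Big(\frac{P(r_*)}{r_*^2}-1\Big)=P(r_*).$$

Thus $r_k\ge r_*$ for all $k$.

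(b) Along a descent curve, $\sqrt{F-F_*}$ decreases at a rate of at least $\sqrt{\mu/2}$ until a minimizer is reached. Hence, for any $r\in[0,1]$, we can choose $x_{k+1}$ with

$$\delta_{k+1}=r^2\delta_k,\qquad\rho_2\operatorname{dist}(x_k,x_{k+1})^2\le b(1-r)^2\delta_k.$$

The step along a minimizing geodesic satisfies (3) if $P(r)\le p_k$. We take $r_k$ to be the least $r\ge0$ with this property. In particular, $r_0=\max\{0,(b-1)/(b+1)\}<1$.

Suppose that no $r_k$ is zero. Then $p_k=P(r_k)<P(0)=b$, and (20) becomes

$$P(r_{k+1})=p_{k+1}=1+\omega_{k+1}b\,\frac{(1-r_k)^2}{r_k^2}.$$

Since $\{\omega_k\}$ is nondecreasing and $p_1\ge p_0$, induction shows that $\{p_k\}$ is nondecreasing and $\{r_k\}$ is nonincreasing. The bound $p_{k+1}<b$ keeps the limit $r_\infty$ positive. Passing to the limit and using (19), we get $bG(r_\infty)=1$. This is impossible if $\mu>L_c$, so in that case some $r_k$ vanishes.

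If $\mu\le L_c$, the induction in (a), which used only $P(r_k)\le p_k$ and (20), gives $r_k\ge r_*(\mu)$. As $r_*(\mu)$ is the largest root, $r_\infty=r_*(\mu)$. ∎

**Remark 4** Let $\rho_1=0$, $R=\exp$ and $F=\frac L2\operatorname{dist}(\cdot,x_*)^2$ on a Hadamard manifold. Both parts apply with $\mu=L$. The best convergence factor is therefore discontinuous in $L$: it exceeds $\eta$ at $L=L_c$, and it is zero for every $L>L_c$. For the value $\eta=0.85$ used in [14], one finds $L_c\approx3.17\cdot10^{-3}\rho_2$ and $r_*(L_c)^2\approx0.92$.

The hypothesis of Theorem 4(a) can be avoided by rescaling $F$. Our last result concerns flat minima, where an obstruction remains for every $\rho_2>0$.

**Theorem 5** *Let $\eta_k\equiv\eta\in[0,1)$, let $R$ be short, and let $F$ be bounded below. Suppose that, for some $\kappa,\Delta_0>0$ and $\theta\in(1/2,1)$,*

$$\|\nabla_{\mathcal M}F(x)\|\le\kappa\,(F(x)-F_*)^\theta\qquad\text{whenever }F(x)-F_*\le\Delta_0.$$

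*Then there is $\Delta_1>0$ such that every admissible sequence with $0<\delta_0\le\Delta_1$ satisfies*

$$\liminf_{k\to\infty}\;k\,\delta_k^{\,2\theta-1}\ge\frac{\rho_2(1-\eta)}{(2\theta-1)\kappa^2}.$$

*Proof* Assume that $F_*=0$. Choose $\varepsilon\in(0,1)$ with $\eta'=\eta(1-\varepsilon)^{-2}<1$, and put $U=1/(1-\eta')$. Take $\Delta_1\in(0,\Delta_0]$ with $U^2\kappa^2\Delta_1^{2\theta-1}\le\varepsilon\rho_2$.

While $C_k>0$, let $\lambda_k=\kappa C_k^\theta$ and $u_k=\sqrt{\rho_2E_k}/\lambda_k$. The function $\min\{F,C_k\}$ is $\lambda_k$-Lipschitz, and $F_k,F_{k+1}\le C_k$. By (9), $F_k-F_{k+1}\le\lambda_k\sqrt{E_k/\rho_2}$. Together with (8), this gives $u_0\le1$ and

$$u_k^2\le u_k+\eta\Big(\frac{C_{k-1}}{C_k}\Big)^{2\theta}u_{k-1}^2,\qquad k\ge1.\tag{21}$$

In addition,

$$C_{k+1}\ge F_{k+1}=C_k\Big(1-\frac{u_k^2\kappa^2C_k^{2\theta-1}}{\rho_2}\Big).\tag{22}$$

If $u_{k-1}\le U$, then (22) gives $C_k\ge(1-\varepsilon)C_{k-1}>0$. By (21), $u_k^2-u_k\le\eta'U^2=U^2-U$, so $u_k\le U$. Thus $C_k>0$ and $u_k\le U$ for every $k$.

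If $\lim C_k>0$, then (22) keeps $F_k$ away from zero and the claim is trivial. Otherwise, (22) shows that $F_{k+1}/C_k\to1$ and $C_{k+1}/C_k\to1$. Then (21) gives $\limsup u_k\le Q$. By the mean value theorem and (8),

$$C_{k+1}^{1-2\theta}-C_k^{1-2\theta}\le(2\theta-1)\frac{\kappa^2u_k^2}{\rho_2Q_{k+1}}\Big(\frac{C_k}{C_{k+1}}\Big)^{2\theta}\le\frac{(2\theta-1)\kappa^2Q}{\rho_2}+o(1).$$

Summing over $k$ and using $F_{k+1}/C_k\to1$ completes the proof. ∎

**Remark 5** For $F(x)=\|x\|^4$ on $\mathbb R^n$, the pure Newton iteration is $x_{k+1}=\frac23x_k$. In contrast, Theorem 5 with $\kappa=4$ and $\theta=3/4$ gives

$$\liminf_{k\to\infty} k\|x_k\|^2\ge\frac{\rho_2(1-\eta)}8$$

for every admissible sequence that starts at a sufficiently small nonzero point. The constant is exact if $\rho_1=0$. Indeed, the iterates (12) satisfy $\|x_k\|=\|x_{k+1}\|(1+4h_k\|x_{k+1}\|^2)$, so $\|x_{k+1}\|^{-2}-\|x_k\|^{-2}\to8h_\infty$.

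## 7 Concluding remarks

In this work, we have shown that the Zhang–Hager-type condition (3) limits the speed of a line-search method independently of its directions. For a constant weight $\eta\in(\rho_1/2,1)$, removing the direction assumption and the step-size safeguards of [14] cannot improve even the leading constant (5) of the best convex rate on a Hadamard manifold. A better order requires unbounded memory or a change in the acceptance condition.

With the value $\rho_2=10^{-4}$ used in [14], the constants in our bounds are small. They matter for problems with small curvature or small spectral gaps, and they do not conflict with the experiments reported there. For $\rho_1>0$ all the lower bounds hold, but we have not determined the exact worst case at finite $N$ or the exact threshold for superlinear convergence.
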